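# How Large a Motif Survives? Sharp Thresholds for Graph Release with Node Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Bi and Li showed that a network released under node differential privacy can preserve the density of any fixed motif, given an unprotected hold-out set of nodes. We ask how large the motifs can be if all their densities must be preserved together, in total variation. With $n$ protected nodes, $m$ hold-out nodes and privacy parameters $(\varepsilon,\delta)$, the largest size attainable over all latent space models is
$$\max\Big\{\log_2 m,\ \tfrac12\log_2(\varepsilon n),\ \tfrac23\log_2(\varepsilon n)-\tfrac13\log_2\log\tfrac1\delta\Big\}+O(\log\log n).$$
The minimax error tends to zero below this threshold and to one above it. Thus pure and approximate privacy have different leading constants, and the hold-out set helps only when it would suffice on its own. Without a hold-out set, our accuracy guarantee holds for every input graph. We also find the threshold of each fixed model with a compact latent space and continuous edge probabilities in $(0,1)$. It is given by an entropy formula and is attained under pure privacy with no hold-out set.

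## 1 Introduction

A curator releases a network, rather than a list of statistics, so that analysts can choose their questions later. Many such questions concern the patterns formed by small groups of nodes. If a random set of $r$ nodes induces nearly the same distribution of subgraphs in the release as in the original, then every bounded statistic of such a sample has nearly the right mean. The largest such $r$ measures how much structure the release retains.

The GRAND mechanism of Liu, Bi and Li (2025) releases a network on $n$ nodes with node differential privacy, using $m$ further nodes that receive no formal protection. Their Theorem 5 shows that, under regularity conditions, the density of each fixed motif is asymptotically preserved. It does not address growing motifs, or whether the hold-out set allows larger motifs to be preserved.

We determine **(1) the largest motif size that any node-private release can preserve over all latent space models, (2) its dependence on $\varepsilon$, $\delta$ and $m$, and (3) the corresponding size for each fixed continuous model**. The results are information-theoretic, and our mechanisms do not run in polynomial time.

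Section 2 discusses earlier work, and Section 3 formulates the problem. Section 4 gives the mechanisms and Section 5 the theorems. Section 6 discusses their scope. All proofs are in the appendix.

## 2 Private Motif Preservation and Our Contributions

***Fixed motifs vs. growing motifs.*** Node-private algorithms for individual subgraph counts go back to Blocki et al. (2013) and Kasiviswanathan et al. (2013). Raskhodnikova et al. (2026) study such counts under local node privacy, and Peng and Xu (2025) construct private graphs that preserve triangle-motif cuts. To handle all motifs of size $r$, one can add Laplace noise to their $2^{(1+o(1))r^2/2}$ densities and then fit a graph. This works up to $r\approx\sqrt{2\log_2(\varepsilon n)}$. Node-private graphon estimators (Borgs et al., 2015, 2018; Chen et al., 2024) can also generate networks, but their $L_2$ guarantees require a good block approximation, which general models need not have. We know of no earlier guarantee at motif size of order $\log n$ for general networks, and of no earlier sharp threshold.

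***Private sampling vs. private learning.*** For independent records, one can draw private synthetic samples and pass them to a non-private learner (Raskhodnikova et al., 2021; Afzali et al., 2026). Cheu and Nayak (2024) use subsampled randomized response as a sampler. Our mechanism for $\delta>0$ follows this plan, with an analysis in the style of the moments accountant (Abadi et al., 2016). For $\delta=0$ we apply the exponential mechanism (McSherry and Talwar, 2007) to small candidates, following Blum, Ligett and Roth (2013).

Our minimax lower bound builds on fingerprinting (Bun et al., 2014; Dwork et al., 2015), on repeating records to obtain the dependence on $\delta$ (Steinke and Ullman, 2016), and on Marton's (1986) coupling. Two further difficulties arise here. A sampled motif carries no node identities, so its structure must reveal which parameters it depends on. Also, the target is the observed network, whose motif distribution can be far from that of the population.

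***General models vs. fixed models.*** Chatterjee and Diaconis (2023) found the threshold for one uniform random graph to be an induced subgraph of an independent one; see also Alon (2017). Surya, Warnke and Zhu (2023) treated all constant edge probabilities. For a constant edge probability, our fixed-model threshold agrees with theirs, and we too use a truncated second moment. Our formula resembles that of Doležal, Hladký and Máthé (2017) for cliques in inhomogeneous random graphs.

***Our contributions.*** For fixed $\varepsilon$, our minimax theorem gives the following thresholds, each up to $O(\log\log n)$.

| Privacy | Hold-out size | Largest motif size |
|---|---|---|
| $\delta=0$ | $m\le n^{1/2}$ | $\frac12\log_2 n$ |
| $\delta=\exp(-n^{\gamma})$, $0<\gamma<\frac12$ | $m\le n^{(2-\gamma)/3}$ | $\frac{2-\gamma}{3}\log_2 n$ |
| $\delta=n^{-c}$, $c\ge1$ | $m\le n^{2/3}$ | $\frac23\log_2 n$ |
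| any $\delta\le 1/n$ | $m=n$ | $\log_2 n$ |

For a fixed continuous model the threshold is at least $(2-o(1))\log_2 n$, and its leading term does not depend on $\delta$ or $m$.

## 3 Node Differential Privacy and Motif Profiles

***Notations.*** Graphs are simple and undirected, and $[k]=\{1,\dots,k\}$. Unmarked logarithms are natural, and $\mathrm{TV}$ is total variation distance. For a graph $G$ and an injection $\phi:[r]\to V(G)$, let $G[\phi]$ be the induced graph on $[r]$. The input $A$ has $n+m$ nodes. Its restrictions to the first $n$ and the last $m$ nodes are $A^{11}$ and $A^{22}$. Unless stated otherwise,
$$n\ge3,\qquad 2\le r\le n,\qquad 0\le m\le n,\qquad 1/n\le\varepsilon\le1,\qquad 0\le\delta\le1/n.$$
All parameters may vary with $n$.

### 3.1 Node Differential Privacy with a Hold-out Set

**Definition 1.** A mechanism $\mathcal M$ that outputs a graph $\tilde A$ on $[n]$ is *$(\varepsilon,\delta)$-node private* if
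$$\mathbb P(\mathcal M(A)\in\Psi)\le e^\varepsilon\,\mathbb P(\mathcal M(A')\in\Psi)+\delta$$
for all events $\Psi$ and all $A,A'$ that differ only in edges incident to one node $i\in[n]$.

As in GRAND, hold-out nodes are unprotected. For $m=0$ this is ordinary node privacy.

### 3.2 Latent Space Models and Motif Profiles

**Definition 2.** A *latent space model* $(W,F)$ consists of a distribution $F$ on a space $\Omega$ and a symmetric measurable function $W:\Omega^2\to[0,1]$. Nodes receive independent positions $Z_i\sim F$. Given these, edges appear independently with probabilities $W(Z_i,Z_j)$.

We write $P$ for the law of the model on $r$ nodes. A graph $G$ itself defines a model, with $F$ uniform on $V(G)$ and $W$ its adjacency matrix. We write $P_G$ for the law of that model on $r$ nodes.

**Definition 3.** The *$r$-profile* $X_r(G)$ is the law of $G[\phi]$ for a uniform injection $\phi$. Put
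$$D_r(G,G')=\mathrm{TV}\big(X_r(G),X_r(G')\big).$$

Equivalently, $2D_r$ is the sum of the absolute errors in the induced densities of all $r$-node motifs, connected or not. Taking marginals shows that $D_r$ is nondecreasing in $r$. Rewiring one of $n$ nodes moves $X_r$ by at most $r/n$ in total variation. Comparing sampling with and without replacement gives
$$\mathrm{TV}(P_G,X_r(G))\le \frac{r^2}{2|V(G)|}.\tag{1}$$

Our minimax results are governed by
$$\Lambda=\max\left\{m,\ (\varepsilon n)^{1/2},\ \Big(\frac{\varepsilon^2n^2}{\log(1/\delta)}\Big)^{1/3}\right\},$$
where the last term is zero if $\delta=0$. Note that $1\le\Lambda\le n$.

## 4 The Proposed Method

### 4.1 The Prototype: Selecting a Small Graph

A node in an $r$-node sample displays only $r-1$ bits. This suggests that an $r$-profile distinguishes about $K=2^r$ types of nodes, and so depends on about $K^2$ parameters. We therefore select a graph of roughly this size and generate the release from it.

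The same heuristic explains $\Lambda$. Under pure privacy, learning $K^2$ parameters requires $\varepsilon n\gtrsim K^2$. Approximate privacy can exploit the fact that one node affects only $K$ of them, so about $\sqrt{K\log(1/\delta)}/\varepsilon$ nodes per type should suffice. The hold-out set reveals only the types that it contains, so it should matter only when $m\gtrsim K$.

### 4.2 Network Release through Randomized Subsamples

Set
$$\alpha=2r\,(2^r/\Lambda)^{1/3},\qquad M=\lceil r^22^r/\alpha^2\rceil,\qquad L=\lceil M^2/\alpha^2\rceil,$$
and let $\mathcal G$ be the set of graphs on $[M]$.

A *randomized subsample* is drawn as follows. Take $A^{11}[\phi]$ for a uniform injection $\phi$, and mark each of its nodes independently with probability $\alpha/r$. Then replace every edge indicator that has a marked endpoint by an independent fair bit. Call the resulting law $Q_A$.

**Algorithm 1.** If $\alpha\ge1$, output the empty graph. Otherwise choose $G$ by the first applicable rule.

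1. If $\Lambda=m$, take $G=A^{22}$.
2. If $\Lambda=(\varepsilon n)^{1/2}$, draw $G\in\mathcal G$ with probability proportional to $\exp\{-\frac{\varepsilon n}{2r}\mathrm{TV}(X_r(A^{11}),P_G)\}$.
3. Otherwise, let $\hat Q$ be the empirical law of $L$ independent randomized subsamples. Choose $G\in\mathcal G$ to minimize $\max_E|P_G(E)-\hat Q(E)|$, where $E$ ranges over the sets $\{H:P_{G_1}(H)>P_{G_2}(H)\}$ with $G_1,G_2\in\mathcal G$.

Output an $n$-node network drawn from the model defined by $G$.

### 4.3 A Variant for Continuous Models

**Algorithm 2.** Let $M_0=\lfloor(\varepsilon n)^{1/3}\rfloor$. Independently of the data, draw independent uniform blocks $\beta_i\in[M_0]$ for $i\in[n]$ and independent uniform variables $U_{ij}\in[0,1]$ for $i<j$. For a symmetric matrix $\Theta\in[0,1]^{M_0\times M_0}$, let $G_\Theta$ contain the edge $ij$ when $U_{ij}\le\Theta_{\beta_i\beta_j}$. Output one of the distinct graphs $G_\Theta$, with probability proportional to $\exp\{-\frac{\varepsilon n}{2r}D_r(A^{11},G_\Theta)\}$.

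Neither algorithm uses $W$, $F$ or a latent dimension.

## 5 Theoretical Guarantees

The privacy guarantee needs no model.

**Theorem 1 (Privacy).** *Algorithm 1 is $(\varepsilon,\delta)$-node private. Algorithm 2 is $(\varepsilon,0)$-node private and uses no hold-out nodes.*

### 5.1 The Threshold over All Latent Space Models

**Theorem 2 (Profile Preservation).** *Under every latent space model, Algorithm 1 satisfies*
$$\mathbb E\,D_r(A^{11},\tilde A)\le 26\,r\,(2^r/\Lambda)^{1/3}.$$
*If $m=0$, the same bound holds for every fixed input graph. In particular, the error tends to zero uniformly when $r\le\log_2\Lambda-4\log_2\log n$.*

**Theorem 3 (Impossibility).** *There is an absolute constant $C$ such that, if $r\ge\log_2\Lambda+C\log\log n$, then*
$$\inf_{\mathcal M}\ \sup_{(W,F)}\ \mathbb E\,D_r(A^{11},\mathcal M(A))\longrightarrow1 .$$
*The infimum is over $(\varepsilon,\delta)$-node private mechanisms. The conclusion holds even if the mechanism is told $W$.*

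Together these give the threshold $\log_2\Lambda+O(\log\log n)$ stated in the abstract.

**Remark 1 (Inner Product Models).** The hard models have at most $d=O(n\log^6n)$ atoms, on which $W$ is a zero-one matrix with unit diagonal. The matrix $c(2W-\mathbf 1\mathbf 1^\top+dI)$ is diagonally dominant, hence a Gram matrix. Its entrywise sigmoid tends to $W$ as $c\to\infty$. Theorem 3 therefore holds within the logistic inner product model used by GRAND, if the dimension may grow.

### 5.2 The Threshold for a Fixed Continuous Model

**Assumption 1.** The model does not depend on $n$, the space $\Omega$ is a compact metric space, and $W$ is continuous with values in $(0,1)$.

This covers logistic inner product models with compact support. It also covers random dot product graphs with compact support and edge probabilities in $(0,1)$. Let $h$ be the binary entropy in bits, and define
$$\Phi(\nu)=\frac{1}{2\nu(\Omega)}\iint h(W(z,z'))\,d\nu(z)\,d\nu(z'),\qquad h^*=\sup_{0\ne\nu\le F}\Phi(\nu),$$
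where $\nu$ ranges over nonnegative measures. Then $0<h^*\le\frac12$.

**Theorem 4 (Entropy Threshold).** *Suppose Assumption 1 holds, and fix $\gamma\in(0,1)$ and $c>0$.*

*(a) If $r\le(1-\gamma)\log_2(n)/h^*$ and $\varepsilon n\ge n^c$, then Algorithm 2 satisfies $\mathbb E D_r(A^{11},\tilde A)\to0$.*

*(b) If $r\ge(1+\gamma)\log_2(n)/h^*$, then every $(\varepsilon,\delta)$-node private mechanism satisfies $\mathbb E D_r(A^{11},\tilde A)\to1$. Indeed, the subgraph on $r$ random nodes of $A^{11}$ has no induced copy in $\tilde A$, with probability tending to one. This holds even if the mechanism knows $(W,F)$, and for all $\varepsilon\le n/\log^4n$.*

For $W\equiv p$, the threshold is $2\log_2(n)/h(p)$.

**Remark 2 (The Oracle Version of GRAND).** The prototype in Section 4.1 of Liu, Bi and Li (2025) knows $F$ and the latent positions, and its output has exactly the model law. By Lemma 6 below, it attains the threshold of Theorem 4. Algorithm 2 matches it without this information.

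## 6 Discussion

**The Value of the Hold-out Set.** The minimax threshold is the larger of what the hold-out nodes achieve alone and what the protected nodes achieve alone. Combining the two, including the edges between them, gains at most $O(\log\log n)$ in motif size. For fixed continuous models, the hold-out set does not affect the leading term.

**Scope.** GRAND is computationally practical and keeps a correspondence between original and released nodes. Our mechanisms offer neither feature, although the impossibility results also cover mechanisms that do. The thresholds are asymptotic, and the constant $C$ in our proof is large.

**Future Directions.** We do not know whether a polynomial-time mechanism with $m=0$ can reach motif size of order $\log n$ on all graphs. The coefficient of $\log\log n$ and the thresholds for sparse networks also remain open.

# Appendix

We write $Y$ for the released graph. "With high probability" means with probability tending to one. In Appendices A and B we may assume $\alpha<1$ for Algorithm 1, since its guarantees are otherwise trivial. Then
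$$\Lambda=\frac{8r^32^r}{\alpha^3},\qquad M\le\frac{2r^22^r}{\alpha^2}\le\Lambda\le n,\qquad L\le\frac{8r^44^r}{\alpha^6}.\tag{2}$$

## A Proof of Theorem 1

Rule 1 reads no edge incident to a protected node. Rule 2 and Algorithm 2 are exponential mechanisms with sensitivity $r/n$ over data-independent finite sets. It remains to show that the $L$ subsamples in Rule 3 are jointly private.

Let $A,A'$ differ at $v\in[n]$. Put $q=r/n\le\frac12$ and $B=r2^r/\alpha$. Conditioning on whether $\phi$ hits $v$ gives
$$Q_A=(1-q)Q_0+qQ_1,\qquad Q_{A'}=(1-q)Q_0+qQ_1'.$$

We claim that $Q_1,Q_1'\le BQ_0$ pointwise. Take a uniform injection $\phi$ hitting $v$, say at position $k$. Replace $v$ by a uniform node outside its image. This gives a uniform injection $\phi'$ avoiding $v$. For a graph $H$, let $w$ be the probability, given $\phi$, that the subsample agrees with $H$ away from position $k$. The probability of $H$ given $\phi$ is at most $w$. Given $\phi'$ it is at least $(\alpha/r)2^{-(r-1)}w$, because position $k$ may be marked. Averaging proves the claim.

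Write $Q_A/Q_{A'}=1+\Delta$. Under $Q_{A'}$,
$$\mathbb E\Delta=0,\qquad|\Delta|\le2qB,\qquad\mathbb E|\Delta|\le2q,\qquad\text{so}\quad\mathbb E\Delta^2\le4q^2B.$$
Let $\lambda=1+2\log(1/\delta)/\varepsilon\le3\log(1/\delta)/\varepsilon$. In Rule 3, $\Lambda^3=\varepsilon^2n^2/\log(1/\delta)$ and $\Lambda^2\ge\varepsilon n$, so $\varepsilon n/\log(1/\delta)\ge\Lambda$. By (2),
$$2\lambda qB\le\frac{6r^22^r}{\alpha\Lambda}\le1,\qquad 4L\lambda^2q^2B\le\frac{288\,r^78^r}{\alpha^7\Lambda^3}\log\frac1\delta\le\log\frac1\delta .$$
Hence $(1+\Delta)^\lambda\le e^{\lambda\Delta}\le1+\lambda\Delta+\lambda^2\Delta^2$. The likelihood ratio $R$ of all $L$ subsamples therefore satisfies $\mathbb E_{A'}R^\lambda\le1/\delta$. It follows that
$$\mathbb P_A(R>e^\varepsilon)\le e^{-(\lambda-1)\varepsilon}\,\mathbb E_{A'}R^\lambda\le\delta.$$
This proves $(\varepsilon,\delta)$-privacy. The remaining steps are post-processing. ∎

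## B Proof of Theorem 2 (Profile Preservation)

**Lemma 1.** *Let $G$ be a network on $k\ge r^22^r$ nodes from any latent space model. Then $\mathbb E\,\mathrm{TV}(X_r(G),P)$ and $\mathbb E\,\mathrm{TV}(P_G,P)$ are both at most $r\sqrt{2^r/k}$.*

*Proof.* Take independent uniform injections $\phi,\psi$, and let $J=\{i:\psi(i)\in\operatorname{im}\phi\}$. Let $P(H-J)$ be the probability that the model agrees with $H$ on $[r]\setminus J$. Disjoint node sets induce independent graphs, so
$$\mathbb P(G[\phi]=G[\psi]=H\mid\phi,\psi)\le P(H)\,P(H-J).$$
At most $(r-1)|J|$ pairs meet $J$, so $\sum_HP(H-J)\le2^{(r-1)|J|}$. Also $\mathbb P(J=J_0)\le(r/k)^{|J_0|}$ for each $J_0$. Therefore
$$1+\mathbb E\chi^2(X_r(G)\,\|\,P)=\sum_{H:P(H)>0}\frac{\mathbb P(G[\phi]=G[\psi]=H)}{P(H)}\le\Big(1+\frac{r2^{r-1}}k\Big)^r\le1+\frac{r^22^r}{k}.$$
Now use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and (1). ∎

We also use a standard consequence of the Gibbs variational principle. If $G$ is drawn from a finite set $\mathcal C$ with probability proportional to $e^{-\lambda f(G)}$, then
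$$\mathbb Ef(G)\le\min f+\lambda^{-1}\log|\mathcal C|.\tag{3}$$

*Proof of Theorem 2.* Let $f(G)=\mathrm{TV}(X_r(A^{11}),P_G)$. Apply Lemma 1 to the model defined by $A^{11}$, and use (1). This gives $\min_{\mathcal G}f\le2\alpha$ for every input.

*Rule 1.* Here $n\ge m\ge M$. By Lemma 1, both $X_r(A^{11})$ and $P_{A^{22}}$ are within $\alpha$ of $P$ in expectation. Thus $\mathbb Ef(G)\le2\alpha$.

*Rule 2.* By (2) and (3), $\mathbb Ef(G)\le2\alpha+rM^2/\Lambda^2\le3\alpha$.

*Rule 3.* Some node is marked with probability at most $\alpha$, so $\mathrm{TV}(Q_A,X_r(A^{11}))\le\alpha$. The minimum distance estimator satisfies (Devroye and Lugosi, 2001, Theorem 6.3)
$$\mathrm{TV}(P_G,Q_A)\le3\min_{G'\in\mathcal G}\mathrm{TV}(P_{G'},Q_A)+2\max_E|\hat Q(E)-Q_A(E)|.$$
The minimum is at most $3\alpha$. By Hoeffding's maximal inequality, the expected maximum is at most $\sqrt{\log(2|\mathcal G|^2)/(2L)}\le\alpha$. Thus $\mathbb Ef(G)\le12\alpha$.

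Generating the output adds at most $\alpha$, by Lemma 1. The total is at most $13\alpha$, as claimed. Only Rule 1 used a model for the input, and it never applies when $m=0$. ∎

## C Proof of Theorem 3 (Impossibility)

We hide a random matrix $\theta$ in the model. Privacy will imply that most entries of $\theta$ agree with a matrix $\theta'$ that is independent of the release. Most motifs of the input then correlate with $\theta'$, while few motifs of the release do.

### C.1 The hard models

Let $n$ be large, and put
$$K=\lceil\Lambda\log^6n\rceil,\qquad s=\lceil10^4\log\log n\rceil,\qquad r=\lceil\log_2K\rceil+8s.$$
Then $r\le\log_2\Lambda+C\log\log n$, so by monotonicity it suffices to treat this $r$. Note that $r\to\infty$, $r=O(\log n)$ and $s\ge5000\log r$. Put
$$\ell=\log\frac{e}{n\delta},\qquad t=\max\Big\{1,\Big\lceil\frac{2\varepsilon n}{K\ell}\Big\rceil\Big\},\qquad\mu=\frac n{Kt},$$
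with $\ell=\infty$ when $\delta=0$.

Take disjoint sets $\mathcal B,\mathcal U,\mathcal V$ of sizes $r^3,K,K$. Call their elements *landmarks*, *row types* and *column types*. Draw the following objects.

- A graph $\Gamma$ on $\mathcal B\cup\mathcal U\cup\mathcal V$. Each pair meeting $\mathcal B$ is an edge independently with probability $\frac12$, and there are no other edges.
- Independently, a matrix $(\theta_{uv})_{u\in\mathcal U,v\in\mathcal V}$ with independent entries uniform on $[-\frac12,\frac12]$.
- Given these, vectors $x^{u,a}\in\{-1,1\}^{\mathcal V}$ for $u\in\mathcal U$ and $a\in[t]$. All their coordinates are independent, with $\mathbb E[x^{u,a}_v\mid\theta]=\theta_{uv}$.

The latent space is $\mathcal B\cup(\mathcal U\times\{-1,1\}^{\mathcal V})\cup\mathcal V$. Positions $(u,x)$ and $v\in\mathcal V$ are joined exactly when $x_v=1$. Equal positions are joined. All other pairs follow $\Gamma$ on their types. Thus $W$ depends only on $\Gamma$.

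Each node independently receives a *label*. With probability $1-2s/r$ it is a uniform landmark, with probability $s/r$ a uniform pair $(u,a)$, and with probability $s/r$ a uniform column type. The label $(u,a)$ has position $(u,x^{u,a})$, and the other labels are their own positions. Given the vectors $x^{u,a}$, this defines $F$. It suffices to bound the error averaged over these random models.

Let $\tau$ consist of $\Gamma$ and all $n+m$ labels. It is independent of $(\theta,x)$. Let $\mathcal U_0$ be the set of row types carried by no hold-out node.

### C.2 Decoupling the parameters from the release

**Lemma 2.** *On an extended probability space there is a matrix $\theta'$, distributed as $\theta$ and independent of $(\tau,Y)$, such that the set $\mathcal D=\{(u,v)\in\mathcal U_0\times\mathcal V:\theta_{uv}\neq\theta'_{uv}\}$ satisfies*
$$\mathbb E|\mathcal D|=O\big(K^{3/2}+K\sqrt{\varepsilon n}+\varepsilon n\sqrt{K/\ell}\big).$$

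*Proof.* Condition on $\tau$, and let $g(y\mid\theta)=\mathbb P(Y=y\mid\tau,\theta)$. This is a polynomial in $\theta$.

*Step 1: the coupling.* List the entries of $\theta$ as $\theta_1,\theta_2,\dots$. Given $(Y,\theta_{<j})$, couple $\theta_j$ maximally to a uniform variable $\theta_j'$, using fresh randomness. The variables $\theta'_{<j}$ are randomized functions of $(Y,\theta_{<j})$, so $\theta'_j$ is still uniform given $(Y,\theta_{<j},\theta'_{<j})$. Hence $\theta'$ has the required law and independence.

The probability that $\theta_j\ne\theta_j'$ is the total variation distance between the law of $(Y,\theta_{\le j})$ and the same law with $\theta_j$ independently resampled. Including the remaining entries can only increase this distance. So
$$\mathbb P(\theta_j\neq\theta_j'\mid\tau)\le\frac12\sum_y\int\Big|g-\int g\,d\theta_j\Big|\,d\theta\le\frac12\sum_y\int|\partial_jg|\,d\theta.\tag{4}$$

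*Step 2: the derivatives.* Fix $\theta$ as well. Differentiating the product law of $x$ gives
$$(1-\theta_{uv}^2)\,\partial_{uv}g(y\mid\theta)=\sum_{a\le t}\mathbb E\big[\mathbf 1\{Y=y\}(x_v^{u,a}-\theta_{uv})\big].$$
Let $f_{uv}(y)=\operatorname{sign}\partial_{uv}g(y\mid\theta)$ and $S_{ua}=\sum_vf_{uv}(Y)(x^{u,a}_v-\theta_{uv})$. Then
$$\tfrac34\sum_v\sum_y|\partial_{uv}g(y\mid\theta)|\le\sum_{a\le t}\mathbb ES_{ua}.\tag{5}$$

*Step 3: privacy.* Let $u\in\mathcal U_0$, and let $k=k_{ua}$ be the number of nodes in $[n]$ with label $(u,a)$. Let $Y'$ be the output when $x^{u,a}$ is replaced by an independent copy. This changes only edges incident to those $k$ protected nodes. Define $S'$ as $S_{ua}$, with $Y'$ in place of $Y$.

Since $Y'$ is independent of $x^{u,a}$, Hoeffding's inequality gives $\mathbb P(S'>z)\le e^{-z^2/(2K)}$ for $z\ge0$. Group privacy then gives
$$\mathbb P(S_{ua}>z)\le\min\{1,e^{k\varepsilon-z^2/(2K)}\}+ke^{k\varepsilon}\delta.$$
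We have $S_{ua}\le2K$, so integrating over $z\in[0,2K]$ yields
$$\mathbb ES_{ua}\le\sqrt{2Kk\varepsilon}+\sqrt{\pi K/2}+2Kke^{k\varepsilon}\delta.\tag{6}$$

*Step 4: averaging over labels.* Each $k_{ua}$ is binomial with mean at most $\mu$. As $\varepsilon\le1$, this implies $\mathbb E\sqrt{k_{ua}}\le\sqrt\mu$ and $\mathbb E[k_{ua}e^{\varepsilon k_{ua}}]\le e\mu e^{2\varepsilon\mu}$. Combining (4)–(6),
$$\mathbb E|\mathcal D|=O\big(K\sqrt{t\varepsilon n}+K^{3/2}t+Kn\delta e^{2\varepsilon\mu}\big).$$
If $\delta>0$, then $2\varepsilon\mu\le\ell$, so $n\delta e^{2\varepsilon\mu}\le e$. Substituting $t\le1+2\varepsilon n/(K\ell)$ and using $\ell\ge1$ proves the lemma. ∎

Since $\log(1/\delta)\le\ell\log n$, we have $\varepsilon n/\sqrt\ell\le\Lambda^{3/2}\sqrt{\log n}$. Also $\sqrt{\varepsilon n}\le\Lambda$ and $1\le\Lambda\le n$. Lemma 2 thus gives both
$$\mathbb E|\mathcal D|=O(K^2/\log^3n)\qquad\text{and}\qquad\mathbb E|\mathcal D|=O(n^{3/2}\log^9n).\tag{7}$$

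### C.3 Reading the types from a motif

A *marking* is a pair of disjoint sets $S,T\subset[r]$ with sizes in $[s/2,2s]$. Put $I=[r]\setminus(S\cup T)$. A graph $H$ on $[r]$ is *decodable* under this marking if the following hold.

1. Exactly one injection $I\to\mathcal B$ embeds $H[I]$ as an induced subgraph of $\Gamma$.
2. For each $i\in S$, exactly one $u_i\in\mathcal U$ has the same adjacencies to these landmarks as $i$ has to $I$. Likewise, each $j\in T$ determines exactly one $v_j\in\mathcal V$.
3. The $u_i$ are distinct, and the $v_j$ are distinct.

For a uniform injection $\phi:[r]\to[n]$, the *true marking* records the positions with row labels and with column labels.

**Lemma 3.** *With high probability, the true marking is a marking, $A^{11}[\phi]$ is decodable under it, and the decoded types are the true types.*

*Proof.* The sizes of $S$ and $T$ are binomial with mean $s\to\infty$, so they lie in $[s/2,2s]$ with high probability. A landmark or type repeats with probability $O(1/r+r^2/K)=o(1)$. Condition on labels that avoid these failures. The graph $\Gamma$ is independent of them, and $b=|I|\ge r-4s\ge r/2$.

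Consider an injection $I\to\mathcal B$ that differs from the true one in exactly $k$ positions. There are at most $r^{4k}$ of these. It is an embedding only if certain pairs of edge variables of $\Gamma$ are equal. At least $k(b-1)/2$ pairs of positions meet a changed position. At most $k/2$ of them give trivial equations, namely those whose endpoints are swapped.

Each edge variable occurs at most once on each side of the remaining equations. These equations therefore form disjoint paths and cycles, and a spanning forest contains at least half of them. They all hold with probability at most $2^{-k(b-2)/4}$. The sum $\sum_{k\ge1}(r^42^{-(b-2)/4})^k$ tends to zero, which proves condition 1.

Condition 2 fails with probability at most $4sK2^{-b}\le4s2^{-4s}=o(1)$. ∎

### C.4 Separating the two profiles

Let $\mathcal T$ be the set of graphs $H$ on $[r]$ that are decodable under some marking $(S,T)$ for which
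$$\sum_{i\in S,\,j\in T}\theta'_{u_iv_j}(2H_{ij}-1)\ge\frac{|S||T|}{24}.\tag{8}$$

*The release.* Fix $\Gamma$, $H$ and a marking under which $H$ is decodable. The sum in (8) has at least $s^2/4$ independent centered terms, each in an interval of length one. By Hoeffding's inequality, (8) has probability at most $e^{-s^2/1152}$. There are at most $r^{4s}\le e^{s^2/1250}$ markings. Since $\theta'$ is independent of $(\Gamma,Y)$,
$$\mathbb E\,X_r(Y)(\mathcal T)\to0.$$

*The input.* Take $H=A^{11}[\phi]$ with its true marking and true types. Given labels with distinct types, the variables $\theta_{u_iv_j}(2H_{ij}-1)$ are independent and bounded, with mean $\mathbb E\theta_{uv}^2=\frac1{12}$. So (8) holds with high probability when $\theta$ replaces $\theta'$.

It remains to show that $\theta$ and $\theta'$ agree on all sampled pairs. Some sampled row type lies outside $\mathcal U_0$ with probability at most $rm/K=o(1)$. Put $\kappa=6n/K+6\log n$. By the Chernoff bound, every row or column type is carried by at most $\kappa$ nodes of $[n]$, except with probability $2K2^{-\kappa}=o(1)$. On that event, at most $\kappa^2|\mathcal D|$ ordered pairs of nodes have types in $\mathcal D$. The injection $\phi$ is independent of everything else. By (7), it therefore hits such a pair with probability at most
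$$o(1)+\frac{r^2\kappa^2}{n(n-1)}\mathbb E|\mathcal D|=o(1)+O\Big(\frac{\log^2n}{K^2}+\frac{\log^4n}{n^2}\Big)\mathbb E|\mathcal D|=o(1).$$
Together with Lemma 3, this gives $\mathbb E\,X_r(A^{11})(\mathcal T)\to1$.

Finally, $D_r(A^{11},Y)\ge X_r(A^{11})(\mathcal T)-X_r(Y)(\mathcal T)$. All the bounds are uniform over mechanisms, including those that depend on $\Gamma$. ∎

## D Proof of Theorem 4 (Entropy Threshold)

For an $r$-node sample $(Z,H)$ and $J\subset[r]$, let
$$\mathcal L_J=\prod_{i<j,\ i,j\in J}W(Z_i,Z_j)^{H_{ij}}\big(1-W(Z_i,Z_j)\big)^{1-H_{ij}}.$$
By Assumption 1, $-\log_2\mathcal L_J$ is a sum of terms in $[0,C_W]$ for a constant $C_W$. Given $Z$, the terms are independent, with means $h(W(Z_i,Z_j))$.

### D.1 Below the threshold

**Lemma 4.** *Fix $\eta>0$. With high probability as $r\to\infty$, we have $\mathcal L_J\ge2^{-(h^*+\eta)r|J|}$ for all $J\subset[r]$.*

*Proof.* For $|J|\le\eta r/C_W$, this follows from the bound on the terms. For larger $J$, let $\nu_J=r^{-1}\sum_{i\in J}\delta_{Z_i}$. By Hoeffding's inequality and a union bound over $2^r$ sets, with high probability all of them satisfy
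$$-\log_2\mathcal L_J\le r|J|\,\Phi(\nu_J)+r^{7/4}.$$
Almost surely, $\nu_{[r]}\to F$ weakly. By compactness, any sequence of measures $\nu_J$ with mass at least $\eta/C_W$ then has a subsequence converging weakly to a nonzero $\nu\le F$. Along it, $\Phi(\nu_J)\to\Phi(\nu)\le h^*$ by continuity of $W$. Hence $\limsup_r\max_J\Phi(\nu_J)\le h^*$ over these sets. Since $r^{7/4}=o(r|J|)$ uniformly for them, the lemma follows. ∎

**Lemma 5.** *For each $\eta>0$ there is $C_\eta\ge1$ such that, for all $r$, $H$, $J$ and almost every $z$,*
$$P(H\mid Z_J=z)\le(C_\eta2^{\eta r})^{|J|}P(H).$$

*Proof.* Partition $\Omega$ into finitely many cells so that moving one argument within a cell changes $W$ and $1-W$ by a factor of at most $2^\eta$. Let $1/C_\eta$ be the smallest positive cell mass. Moving the coordinates in $J$ within their cells changes the likelihood of $H$ by a factor of at most $2^{\eta r|J|}$. Integrating over these cells gives the claim. ∎

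**Lemma 6.** *Let $r=\lfloor(1-\gamma)\log_2(n)/h^*\rfloor$. Then $\mathbb E\,\mathrm{TV}(X_r(G),P)\to0$ in each of these cases:*

*(i) $G$ is an $n$-node network from $(W,F)$.*

*(ii) $\varepsilon n\ge n^c$ and $G=G_\Theta$ as in Algorithm 2, where $\Theta_{kl}=W(\zeta_k,\zeta_l)$ for independent $\zeta_1,\dots,\zeta_{M_0}\sim F$.*

*Proof.* We treat (ii). For (i), give each node its own block and omit the terms involving $M_0$.

Put $a=2^{(h^*+\eta)r}$ and $b=C_\eta2^{\eta r}$. Choose $\eta$ so that $(1-\gamma)(1+2\eta/h^*)<1$ and $\eta/h^*<c/3$. Then $r^2ab/n\to0$ and $r^2b/M_0\to0$.

Call an injection *good* if its nodes lie in distinct blocks and its sample satisfies $\mathcal L_J\ge a^{-|J|}$ for all $J$. By Lemma 4, a uniform injection is good with probability $p_n\to1$. Let $X'(H)$ be the fraction of injections that are good and induce $H$.

For independent uniform injections $\phi,\psi$, let $J$ be the set of positions of $\psi$ whose node is used by $\phi$. Let $J'\supset J$ be the set of positions whose block is used by $\phi$. Condition on $\phi$, $\psi$, the block assignment, and the latent positions and edges of the $\phi$-sample. Suppose that $\phi$ is good and that $\psi$ has distinct blocks.

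In the $\psi$-sample, the latent positions outside $J'$ are fresh, and so are the edges not contained in $J$. Thus, for $H=G[\phi]$, the conditional probability that $G[\psi]=H$ is either zero or
$$\frac{P(H\mid Z_{J'}=z)}{\mathcal L_J}\le a^{|J|}b^{|J'|}P(H).$$
Here $z$ lists the known positions, and $\mathcal L_J$ is the likelihood of the edges on $\psi(J)$. It is at least $a^{-|J|}$ because $\psi(J)\subset\operatorname{im}\phi$ and $\phi$ is good.

Reveal the nodes of $\psi$ and their blocks one at a time. Each position joins $J$ with conditional probability at most $r/(n-r)$, and joins $J'\setminus J$ with conditional probability at most $r/M_0$. Hence
$$\mathbb E\sum_H\frac{X'(H)^2}{P(H)}\le\mathbb E\,a^{|J|}b^{|J'|}\le\Big(1+\frac{rab}{n-r}+\frac{rb}{M_0}\Big)^r=1+o(1).$$
It follows that $\mathbb E\sum_H(X'(H)-P(H))^2/P(H)\le2-2p_n+o(1)\to0$. By Cauchy–Schwarz, $\mathbb E\|X'-P\|_1\to0$. Also $\mathbb E\|X_r(G)-X'\|_1=1-p_n\to0$. ∎

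*Proof of Theorem 4(a).* By Lemma 6 and the monotonicity of $D_r$, we have $\mathbb E\min_\Theta D_r(A^{11},G_\Theta)\to0$. Varying one entry of $\Theta$ produces at most $n^2$ edge patterns, so there are at most $n^{2M_0^2}$ candidates. By (3), the selection adds an expected error of at most $4rM_0^2\log n/(\varepsilon n)$, which tends to zero. ∎

### D.2 Above the threshold

Let $Z$ now denote all $n+m$ latent positions, and let $H=A^{11}[\phi]$ for a uniform injection $\phi$. Obtain $H'$ by drawing all edges of $H$ afresh given $(Z,\phi)$, leaving $Y$ unchanged.

**Lemma 7.** *For any $\varepsilon>0$ and $\delta\le1/n$, with $B=\lfloor(n-1)/(r-1)\rfloor$,*
$$\mathrm{TV}\big((Z,\phi,Y,H),(Z,\phi,Y,H')\big)\le r\Big(2\delta+\sqrt{\frac{1+\varepsilon}{2B}}\Big).$$

*Proof.* Resample the edges at each of the $r$ positions in turn. By the triangle inequality and data processing, it suffices to bound the effect of resampling the edges at a single position $k$ of $H$.

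Condition on $Z$, on $\phi(k)=i$, and on all edges other than $\xi=(A_{ij})_{j\in[n]\setminus\{i\}}$. The coordinates of $\xi$ are independent. Let $\rho$ be the law of $(Y,\xi)$, and let $\pi=\rho_Y\otimes\rho_\xi$. Privacy gives $\rho(E)\le e^\varepsilon\pi(E)+\delta$ for every event $E$.

Let $\rho'$ be the normalization of $\min(\rho,e^\varepsilon\pi)$. Then $\mathrm{TV}(\rho,\rho')\le\delta$ and $\rho'\le e^{1+\varepsilon}\pi$. Hence
$$\mathrm{KL}(\rho'\,\|\,\rho'_Y\otimes\rho_\xi)\le\mathrm{KL}(\rho'\,\|\,\pi)\le1+\varepsilon .$$
Relative entropy with respect to a product measure is superadditive over disjoint sets of coordinates. Apply this given $Y$ to $B$ random disjoint sets of size $r-1$. For a uniform set $I$ of that size, we obtain
$$\mathbb E_I\,\mathrm{KL}(\rho'_{Y,\xi_I}\,\|\,\rho'_Y\otimes\rho_{\xi_I})\le(1+\varepsilon)/B.$$
Pinsker's inequality bounds the mean total variation distance by $\sqrt{(1+\varepsilon)/(2B)}$. Returning from $\rho'$ to $\rho$ adds at most $2\delta$. The other nodes of $\phi$ form just such a set $I$, independently of $(Y,\xi)$. ∎

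*Proof of Theorem 4(b).* It suffices to take $r=\lceil(1+\gamma)\log_2(n)/h^*\rceil$. Choose $\nu\le F$ with $(1+\gamma)\Phi(\nu)\ge(1+\gamma/2)h^*$. Put each position $i$ in $J$ independently with probability $(d\nu/dF)(Z_{\phi(i)})$.

Let $\mathcal L_J$ refer to $H'$. The terms of $-\log_2\mathcal L_J$ are bounded, and terms for disjoint pairs are independent. By Chebyshev's inequality,
$$|J|/r\to\nu(\Omega),\qquad-r^{-2}\log_2\mathcal L_J\to\nu(\Omega)\Phi(\nu)$$
in probability. So with high probability, $J\neq\emptyset$ and $\mathcal L_J\le n^{-(1+\gamma/4)|J|}$.

Given $(Z,\phi,J,Y)$, the probability of each value of $H'[J]$ is its likelihood $\mathcal L_J$. At most $n^{|J|}$ graphs on $J$ have an induced copy in $Y$. For nonempty $J$, the probability that $H'[J]$ is one of them and also satisfies the likelihood bound is therefore at most $n^{-\gamma/4}$. Hence $H'$ has no induced copy in $Y$, with high probability.

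For $\varepsilon\le n/\log^4n$, the bound in Lemma 7 tends to zero, so the same is true of $H$. Therefore
$$\mathbb E D_r(A^{11},Y)\ge\mathbb P\big(X_r(Y)(H)=0\big)\to1.\qquad∎$$
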